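# Observability horizons of selective state-space models with root of unity eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable time-invariant system of dimension $n$ reveals its initial state in $n$ steps. Gracyk (2025) gives an inexpensive Vandermonde condition that enforces this for Mamba when the step size and readout are held fixed. We determine how much of the guarantee survives when both are selected by a token from a vocabulary of size $s$. We construct single-output Mamba systems with root of unity eigenvalues that satisfy the condition for every token and are observable along every input, yet need $\exp(\Omega_n(s^k))$ steps, where $k=\lfloor\log_3(n/2)\rfloor$. We prove that $\exp(O_n(s^k\log s))$ steps suffice for every observable diagonal system. The worst case is therefore polynomial in $s$ up to dimension five and exponential from dimension six, and the exponent $k$ rises exactly at $n=6,18,54,\ldots$. When $n\to\infty$ and $s\ge n$, the worst case is $\exp(s^{(1+o(1))\log_3 n})$. The construction stores nested counters in the phases of the hidden state. The upper bound tracks the subsets of coordinates that cancel in the output.

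**Key words.** Mamba, selective state-space models, pathwise observability, switched linear systems, roots of unity, Vandermonde, unit equations, lower bounds

## 1. Introduction

We study how many outputs of a selective state-space model are needed to determine its initial hidden state. Gracyk (2025) develops losses that make neural state-space models observable. For Mamba, Theorem 5 of that paper asks for distinct eigenvalues and a readout row with no zero entry in the eigenbasis. A Vandermonde determinant then shows that $n$ outputs determine a state of dimension $n$.

That argument uses one step size and one readout, whereas in Mamba both depend on the current token (Gu and Dao, 2024). The natural extension is to impose the condition on every token and hope for a comparable bound, perhaps polynomial in the dimension and the vocabulary size. This works for real eigenvalues. We show that it fails for complex eigenvalues, even if the system is also known to be observable along every input, and we determine the size of the failure. Complex eigenvalues are central to Gracyk's methods, and complex recurrences appear in Mamba-3 (Lahoti et al., 2026).

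### 1.1 Related work

Observability of Mamba is studied by Gracyk (2025) and Hamdan et al. (2024). A selective model with a finite vocabulary is a switched linear system, and the quantity we study is its *index of pathwise observability*.

The closest earlier result is that of Babaali and Egerstedt (2003). They bound this index, whenever it is finite, in terms of $n$ and $s$ alone. As we recall it, their proof is a pigeonhole recursion on the rank of the observability matrix, with a smaller variant for commuting matrices. Wang et al. (2023, Section 4.2), who need the index to learn stability from outputs, remark that the available bounds are useful only for small systems. A recursion on rank has $n$ levels. Our bound pays a power of $s$ at only about $\log_3 n$ levels, and we show that this number is optimal. For diagonal systems we know of no earlier superpolynomial lower bound, and no earlier upper bound below doubly exponential in $n$.

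Several ingredients have precedents.

- Jungers, Kundu and Heemels (2016) use Skolem's theorem and periodic inputs to decide observability under data losses.
- Our number-theoretic input is the unit equation theorem of Evertse, Schlickewei and Schmidt (2002), as sharpened by Amoroso and Viada (2009).
- Using one level of counters to bound the next goes back to Lipton (1976), for vector addition systems.
- Bounding the length of a run by induction on the coordinates is in the spirit of Rackoff (1978).

Unlike in Lipton's setting, our construction must work for every initial state, including states that encode no counter values.

### 1.2 Contributions

- We construct observable Mamba systems of dimension $2\cdot3^k$ that hide a nonzero state for $\exp(\Omega_k(s^k))$ steps, although Gracyk's condition holds for every token (Theorem 1).
- We prove an upper bound with the same exponent $k$ for all diagonal systems, with any number of outputs (Theorem 2).
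- We deduce the exact exponent in every fixed dimension, and the sharp constant in the double logarithm as the dimension grows (Theorem 3).

## 2. Preliminaries

### 2.1 Control theory

A *diagonal system* assigns to each token $x$ of a finite vocabulary an invertible diagonal matrix $A_x\in\mathbb C^{n\times n}$ and a readout $C_x\in\mathbb C^{m\times n}$. Along a word $x_1\cdots x_T$ it evolves by
$$h_t=A_{x_t}h_{t-1},\qquad y_t=C_{x_t}h_t .$$
The word is known to the observer, so additive input terms can be subtracted, and we omit them. The *observability matrix* of the word has block rows $C_{x_t}A_{x_t}\cdots A_{x_1}$.

A *blind run* of length $T$ is a word together with a state $h_0\ne0$ such that $y_1=\dots=y_T=0$. The *horizon* is the least $T$ for which there is no blind run of length $T$. Equivalently, it is the least $T$ for which every word of length $T$ has an observability matrix of rank $n$. The system is *observable* if its horizon is finite.

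A blind run is *closed* if $T\ge1$ and $h_T$ is proportional to $h_0$. A system is *acyclic* if it has no closed run. A closed run can be repeated forever, so observable systems are acyclic. Lemma 4 proves the converse.

### 2.2 Mamba setup

A *Mamba system* is a diagonal system with
$$A_x=e^{\Delta_x\Lambda},\qquad \Delta_x>0,$$
for one diagonal matrix $\Lambda$. This is one channel of the selective recurrence, written in the eigenbasis.

The system satisfies the *Vandermonde condition* if, for every token $x$, the eigenvalues of $A_x$ are distinct and the first row of $C_x$ has no zero entry. This is the condition of Gracyk's Theorem 5, imposed on each token and with aliasing excluded. It ensures that every constant word of length $n$ determines $h_0$.

Let $H(n,s)$ be the supremum of the horizons of observable diagonal systems with dimension at most $n$, at most $s$ tokens and any number of outputs. Let $H_{\rm root}(n,s)$ be the same supremum over single-output Mamba systems that satisfy the Vandermonde condition and whose matrices $A_x$ have root of unity eigenvalues. Thus $H_{\rm root}\le H$. We always assume $s\ge2$. Products and quotients of vectors are coordinatewise.

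### 2.3 Unit equations

We use one external theorem.

**Unit equation theorem** (Amoroso and Viada, 2009). *Let $\Gamma$ be a subgroup of $(\mathbb C^*)^d$ of rank at most $s$, and let $b_1,\dots,b_d\in\mathbb C^*$. The equation*
$$b_1u_1+\dots+b_du_d=1$$
*has at most $(8d)^{4d^4(d+s+1)}$ solutions $u\in\Gamma$ for which no nonempty subsum of the left side vanishes.*

## 3. Introductory methods

We first record what classical arguments give.

### 3.1 The Vandermonde condition under selection

The condition alone does not imply observability. Take $A_1=A_2=\operatorname{diag}(1,-1)$, $C_1=(1,1)$ and $C_2=(1,-1)$. The state $(1,1)^T$ is blind along $1212\cdots$.

With real eigenvalues the condition does suffice.

**Proposition 1.** *A Mamba system with real $\Lambda$ that satisfies the Vandermonde condition has horizon at most $s(n-1)+1$.*

*Proof.* For $h_0\ne0$, the first entry of $C_xe^{\tau\Lambda}h_0$ is a nonzero combination of $n$ distinct real exponentials in $\tau$. By Rolle's theorem, applied to its real or imaginary part, it has at most $n-1$ real zeros. The elapsed time $\Delta_{x_1}+\dots+\Delta_{x_t}$ is strictly increasing, so a blind run uses each token at most $n-1$ times. $\square$

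### 3.2 Constant step size

**Proposition 2.** *An observable diagonal system in which $A_x=A$ for all $x$ has horizon at most $N=\binom{n+s-1}{n-1}$.*

*Proof.* Each entry of $Y_t=\bigotimes_x C_xA^th_0$ is a combination of at most $N$ geometric sequences in $t$. A blind run of length $N$ gives $Y_1=\dots=Y_N=0$. A Vandermonde determinant then gives $Y_t=0$ for all $t$. So at every time some token has zero output, which contradicts observability. $\square$

In fixed dimension, a superpolynomial horizon under the Vandermonde condition therefore needs both complex eigenvalues and a selective step size.

## 4. Theoretical results

The proofs are in the appendix.

### 4.1 Slow observability with roots of unity

**Theorem 1.** *Let $k,r\ge1$ be integers and let $n=2\cdot3^k$. There is a single-output Mamba system of dimension $n$ with at most $k(12r+7n)$ tokens such that:*

1. *the eigenvalues of $e^\Lambda$ are distinct roots of unity, and the step sizes are positive integers;*
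2. *the Vandermonde condition holds;*
3. *the system is observable;*
4. *its horizon exceeds $2^{r^k}$.*

For example, $k=1$ and $r=100$ give dimension $6$, at most $1242$ tokens, and a finite horizon above $2^{100}$. Taking $k=3$ and $r=1357$ gives dimension $54$, fewer than $50{,}000$ tokens, and a finite horizon above $2^{2\cdot10^9}$.

*Remark.* Replacing $(\Lambda,\Delta_x,C_x)$ by $(\kappa\Lambda-\alpha I,\Delta_x/\kappa,\kappa C_x)$, with $\kappa,\alpha>0$, multiplies each $A_x$ and $C_x$ by a scalar. The horizon is unchanged. So the examples can be made stable, with the loss of Gracyk's Theorem 5 exactly zero for every token and any prescribed margin.

### 4.2 An upper bound for all diagonal systems

**Theorem 2.** *There is an absolute constant $K$ such that, for all $n\ge1$,*
$$\ln H(n,s)\le 2K\,n^7s^{1+\log_3n}.$$
*Moreover, for fixed $n\ge2$ and $k=\lfloor\log_3(n/2)\rfloor$,*
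$$\ln H(n,s)=O_n(s^k\ln s).$$

*Remark.* In a blind run, the coordinates split into groups that cancel separately in the output. A split into three groups cannot outlast a blind run in dimension $n/3$. A split into two groups cannot change without linking all the coordinates. This explains the base three. The construction matches it by tripling the dimension at each level, with one reference position and two registers.

### 4.3 The worst-case horizon

**Theorem 3.** *The following hold.*

*(a) For $n\le5$, $H(n,s)\le s^{O(1)}$.*

*(b) Fix $n\ge6$ and let $k=\lfloor\log_3(n/2)\rfloor$. There are $c_n,c_n'>0$ such that, for all large $s$,*
$$c_ns^k\le\ln H_{\rm root}(n,s)\le\ln H(n,s)\le c_n's^k\ln s .$$

*(c) As $n\to\infty$, uniformly in $s\ge n$, both $\ln\ln H_{\rm root}(n,s)$ and $\ln\ln H(n,s)$ equal*
$$(1+o(1))\,\log_3n\cdot\ln s .$$

| State dimension | Worst finite horizon as $s\to\infty$ |
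|---|---|
| $2$ to $5$ | $s^{O(1)}$ |
| $6$ to $17$ | $\exp(s^{1+o(1)})$ |
| $18$ to $53$ | $\exp(s^{2+o(1)})$ |
| $54$ to $161$ | $\exp(s^{3+o(1)})$ |

*Remark.* Gracyk works with real matrices $A$ that are diagonalizable over $\mathbb C$. Theorem 2 applies to these in the eigenbasis. Conversely, taking real and imaginary parts turns the system of Theorem 1 into a real system with dimension $2n$, two outputs and the same horizon. So the asymptotic formula in (c) also holds for real systems of this form.

## 5. Conclusions and limitations

The $n$-step guarantee for time-invariant systems becomes $\exp(s^{(1+o(1))\log_3n})$ under selection. Restricting to the Mamba parameterization, using roots of unity and enforcing the Vandermonde condition on every token does not improve this rate. With real eigenvalues the same condition gives $s(n-1)+1$.

These are worst-case statements about one channel in exact arithmetic. Our roots of unity have very large order, and we do not claim that training produces such systems. A factor $\ln s$ remains between the bounds in Theorem 3(b). We have not determined the growth in $n$ for a fixed vocabulary. For real matrices, we locate the dimensions at which the exponent rises only within a factor of two.

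## Appendix

### A. Slow observability with roots of unity

We prove Theorem 1. We describe a program with counters, encode it by diagonal matrices with free parameters, and then specialize the parameters to roots of unity.

#### The token graph

Put
$$M_1=1,\qquad N_j=(M_j+1)^r,\qquad M_{j+1}=M_jN_j .$$
Then $M_2=2^r$ and $M_{j+1}\ge M_j^r$, so $M_{k+1}\ge2^{r^k}$.

Each level $j\in\{1,\dots,k\}$ has two registers $z_{j,1},z_{j,2}\in\mathbb Z^2$. Write $e_1,e_2$ for the standard basis of $\mathbb Z^2$. The tokens are the edges of a directed multigraph. An edge $x$ adds a fixed increment $\delta(x)$ to the tuple $z$ of registers, and it may carry a test.

A *check of type $(j,p)$*, for $p\in\{1,2\}$, is a path of $n+1$ edges. The first $n$ edges have zero increment and carry the test "$z_{j,p}=0$". The last edge adds $e_p$ to $z_{j,2}$. If $j>1$, it also subtracts $N_{j-1}e_p$ from $z_{j-1,2}$.

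A *stage* is a set of internally disjoint paths from an entry vertex to an exit vertex. The graph is a ring of stages, in which the exit of each stage is the entry of the next. The ring has two halves. Half $p\in\{1,2\}$ consists of the following stages, in order.

1. For each level $j$, each $c\in\{1,2\}$ and each $l\in\{0,\dots,r\}$, there is a *move stage* of three parallel edges. These add $\eta(M_j+1)^le_c$ to both $z_{j,1}$ and $z_{j,2}$, for $\eta=-1,0,1$ respectively.
2. There is one stage whose only path is a check of type $(1,p)$.
3. For $j=2,\dots,k$ in turn, there is a stage with three paths: a check of type $(j,1)$, a check of type $(j,2)$, and one edge that does nothing.

The graph has no loops. Each half has $6k(r+1)$ move edges, $2k-1$ checks and $k-1$ further edges. Since $n\ge6$, the number of tokens is at most
$$12kr+4kn+18k\le k(12r+7n).$$

Consider any word, whether or not it is a walk in the graph. Let $\delta$ be its total increment. Let $\mu_{j,p}$ count the occurrences of last edges of checks of type $(j,p)$, and put $\mu_{k+1,p}=0$. Moves change the two registers of a level equally, so
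$$\delta_{j,2}-\delta_{j,1}=\sum_{p=1}^2(\mu_{j,p}-N_j\mu_{j+1,p})\,e_p. \tag{1}$$

**Lemma 1.** *Starting from $z=0$, there is a walk of length at least $M_{k+1}$ on which every test is true.*

*Proof.* Call a traversal of one half a *sweep*. Make $M_{k+1}$ sweeps, starting with half 1. In sweep $\tau$, take a check at level $j$ exactly when $M_j$ divides $\tau$. At each level, alternate between the types $(j,1)$ and $(j,2)$, starting with $(j,1)$. It remains to choose the moves.

After $\tau$ sweeps, $|\mu_{j,p}-\tau/(2M_j)|\le1$ for $j\le k$, and $\mu_{k,p}\le N_k$. By (1), the difference $\sigma_j=z_{j,2}-z_{j,1}$ satisfies
$$\|\sigma_j\|_\infty\le N_j+1$$
at the end of every sweep. Within a sweep, $\sigma_j$ changes only after the tests at level $j$. So the bound also holds at those tests. The values of $\sigma_j$ do not depend on the moves.

A test of type $(j,1)$ requires $z_{j,1}=0$, and one of type $(j,2)$ requires $z_{j,1}=-\sigma_j$. Only the moves at level $j$ change $z_{j,1}$. Before the first check at this level we take $\eta=0$. Between consecutive checks, we must change $z_{j,1}$ by a prescribed vector of sup norm at most $N_j+1$.

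In that period each move stage is visited $M_j$ times. By expansion in base $M_j+1$, these visits can produce any vector of sup norm at most $(M_j+1)^{r+1}-1$. This is at least $2N_j-1\ge N_j+1$. $\square$

#### The matrices

Index the $n$ coordinates by
$$a=(\epsilon,i_1,\dots,i_k)\in\{0,1\}\times\{0,1,2\}^k .$$
Take parameters $\gamma_q\in(\mathbb C^*)^n$ for each vertex $q$, and $\xi_{j,p}\in(\mathbb C^*)^2$ for each register. For $\xi\in(\mathbb C^*)^2$ and $v\in\mathbb Z^2$, write $\xi^v=\xi_1^{v_1}\xi_2^{v_2}$. Define
$$\Phi(z)_a=\prod_{j:\ i_j\ne0}\xi_{j,i_j}^{\,z_{j,i_j}},$$
so that $\Phi(z+z')=\Phi(z)\Phi(z')$. For an edge $x$ from $q$ to $q'$, put
$$A_x=\operatorname{diag}\big(\gamma_{q'}\,\Phi(\delta(x))/\gamma_q\big). \tag{2}$$

Define an auxiliary matrix $\widehat C_x$ as follows. With $g=h/\gamma_{q'}$, the vector $\widehat C_xh$ lists the differences $g_a-g_{a'}$ for

- all pairs $a,a'$ that differ only in $\epsilon$;
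- if $x$ carries the test "$z_{j,p}=0$", all pairs $a,a'$ that differ only in $i_j$, with values $0$ and $p$.

No column of $\widehat C_x$ is zero. The readout is the single row
$$C_x=\theta_x\widehat C_x,$$
where $\theta_x$ is a row of further parameters, separate for each token.

**Lemma 2.** *For every choice of the parameters, there is a blind run of length at least $2^{r^k}$.*

*Proof.* Follow the walk of Lemma 1 from $h_0=\gamma_{q_0}$, where $q_0$ is its first vertex. By (2), the state at vertex $q$ with registers $z$ is $\gamma_q\Phi(z)$. The entries of $\Phi(z)$ do not depend on $\epsilon$. When $z_{j,p}=0$, they are also unchanged by switching $i_j$ between $0$ and $p$. So $\widehat C_{x_t}h_t=0$ at every step. $\square$

**Lemma 3.** *If the entries of all the $\gamma_q$, $\xi_{j,p}$ and $\theta_x$ are algebraically independent over $\mathbb Q$, then the system is acyclic.*

*Proof.* Suppose there is a closed run. Its word need not be a walk, and its initial state is arbitrary. Let $S$ be the support of $h_0$, which is also the support of every $h_t$. All entries of $C_{x_1}$ are nonzero and $y_1=0$, so $|S|\ge2$.

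Let $\delta$ be the total increment of the word. Let $d_q$ be the number of its tokens that enter $q$ minus the number that leave $q$, counted with multiplicity. Since the run is closed,
$$\frac{h_{T,a}}{h_{0,a}}=\Phi(\delta)_a\prod_q\gamma_{q,a}^{\,d_q}\quad\text{takes the same value for all }a\in S. \tag{3}$$
Comparing two elements of $S$ and using algebraic independence gives $d_q=0$ for every $q$.

The token counts therefore form a nonzero circulation on the ring. All edges of a given check occur equally often, and every stage is used. In particular $\mu_{1,1},\mu_{1,2}>0$.

Say that a token $x$ *cheats* if $\widehat C_xh_t\ne0$ at some time $t$ with $x_t=x$.

**Claim.** At most $n-1$ tokens cheat.

*Proof of claim.* Let $F=\mathbb Q(\gamma,\xi)$. Scale $h_0$ so that one coordinate is $1$. Then $F(h_0)$ has transcendence degree at most $n-1$ over $F$. For a cheating token, the equation $\theta_x\widehat C_xh_t=0$ expresses one entry of $\theta_x$ in terms of its other entries over $F(h_0)$. Suppose the rows $\theta_x$ have $L$ entries in total and $c$ tokens cheat. Then
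$$L\le\operatorname{trdeg}_F F(h_0,\theta)\le(n-1)+(L-c).$$
This proves the claim.

Now suppose that $\mu_{j,1},\mu_{j,2}>0$ for some $j\le k$. For each $p$, all $n$ test edges of some check of type $(j,p)$ occur in the word. By the claim, one of them does not cheat. Its equations $g_a=g_{a'}$ show that $S$ is closed under switching $i_j$ between $0$ and $p$.

Apply (3) to two elements of $S$ related by this switch. We get $\xi_{j,p}^{\delta_{j,p}}=1$, and hence $\delta_{j,p}=0$. This holds for both values of $p$, so (1) gives
$$N_j\mu_{j+1,p}=\mu_{j,p}>0\qquad(p=1,2).$$
By induction $\mu_{k+1,p}>0$, which contradicts $\mu_{k+1,p}=0$. $\square$

#### Proof of Theorem 1

The system of Lemma 3 has a finite horizon $T_0$ by Lemma 4, whose proof below does not use this construction. Let $\Pi$ be the product of the following nonzero Laurent polynomials in the parameters:

- one nonzero $n\times n$ minor of the observability matrix of each word of length $T_0$;
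- all entries of all the $C_x$;
- all differences $(A_x)_{aa}-(A_x)_{a'a'}$ with $a\ne a'$, which are nonzero because the graph has no loops.

Wherever $\Pi\ne0$, the system is observable and satisfies the Vandermonde condition. By Lemma 2, its horizon exceeds $2^{r^k}$.

List the scalar entries of the $\gamma_q$ and $\xi_{j,p}$ as $\zeta_1,\dots,\zeta_V$. A nonzero polynomial cannot vanish on a product of sets that each have more elements than its degree. So we may take distinct large primes $P_1,\dots,P_V$ and find a point with $\Pi\ne0$ at which each $\zeta_v$ is a $P_v$-th root of unity.

By (2), there are integers $\kappa_{x,v}$, and sets $S_v$ of coordinates that do not depend on $x$, such that
$$(A_x)_{aa}=\prod_{v:\ a\in S_v}\zeta_v^{\kappa_{x,v}} .$$
Indeed, $S_v=\{a\}$ when $\zeta_v=\gamma_{q,a}$, and $S_v=\{a:i_j=p\}$ when $\zeta_v$ is an entry of $\xi_{j,p}$.

By the Chinese remainder theorem, choose positive integers $\Delta_x$ with $\Delta_x\equiv\kappa_{x,v}\pmod{P_v}$ for every $v$. Choose $\Lambda=\operatorname{diag}(\lambda_a)$ with
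$$e^{\lambda_a}=\prod_{v:\ a\in S_v}\zeta_v .$$
Then $A_x=e^{\Delta_x\Lambda}$ for every token. The numbers $e^{\lambda_a}$ are roots of unity, and they are distinct because their $\Delta_x$-th powers are distinct. $\square$

### B. A recursion for diagonal systems

Fix $s$. Let $H(n)$ be the supremum of the horizons of *acyclic* diagonal systems with dimension at most $n$ and at most $s$ tokens. It is nondecreasing in $n$. We will show that it is finite, so that $H(n)=H(n,s)$.

An acyclic system has three immediate properties.

- Its restriction to any nonempty set of coordinates is acyclic.
- No column of any $C_x$ is zero, since otherwise a coordinate vector gives a closed run of length one.
- The states of a blind run are pairwise nonproportional.

Thus $H(1)=1$. In dimension two each $\ker C_x$ has dimension at most one, so a blind run uses each token at most once. Hence $H(2)\le s+1$.

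#### Cancelling sets

Fix a blind run of length $T\ge1$ in an acyclic system. Delete the coordinates outside the support of $h_0$, and let $d$ be the number that remain.

Choose a linear functional $\phi$ on the output space that is nonzero on each of the finitely many nonzero vectors
$$\sum_{i\in S}h_{t,i}\,C_{x_t}e_i,\qquad S\subseteq\{1,\dots,d\},\quad 1\le t\le T.$$
Put $c_{x,i}=\phi(C_xe_i)$ and $w_t=(c_{x_t,i}h_{t,i})_i$. The entries of $w_t$ are nonzero and sum to zero. Say that $S$ *cancels* at time $t$ if $\sum_{i\in S}w_{t,i}=0$. We use three facts.

**(F1)** At most $s$ of the $w_t$ are proportional to a given vector. Two such times with the same token would have proportional states.

**(F2)** A nonempty set $S$ cancels at fewer than $H(|S|)$ consecutive times. By the choice of $\phi$, such times give a blind run of the restriction to $S$.

**(F3)** The quotient $w_{t+1}/w_t$ depends only on $(x_t,x_{t+1})$.

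**Lemma 4.** *Every $H(n)$ is finite. There is an absolute constant $K\ge1$ such that, for $n\ge3$,*
$$\ln H(n)\le\ln H(\lfloor n/2\rfloor)+2s\sum_{j=3}^n\ln H(\lfloor n/j\rfloor)+Ksn^7. \tag{4}$$

*Proof.* Write $H_j=H(\lfloor n/j\rfloor)$ for $2\le j\le n$. These numbers are finite by induction. Take a run as above with $d\le n$.

At each time, fix a partition of the coordinates into minimal nonempty cancelling sets, which we call *blocks*. Two coordinates are *linked* at time $t$ if they lie in the same block. Put $E=(8n)^{4n^4(n+s+1)}$.

**Claim 1.** For $i\ne i'$, the ratio $h_{t,i}/h_{t,i'}$ takes at most $s2^nE$ values over the times at which $i$ and $i'$ are linked.

*Proof of claim.* Fix the token $x=x_t$ and the block $B$ containing $i$ and $i'$. There are at most $s2^n$ choices. Cancellation of $B$ reads
$$\sum_{l\in B\setminus\{i'\}}\left(-\frac{c_{x,l}h_{0,l}}{c_{x,i'}h_{0,i'}}\right)u_l=1,\qquad u_l=\frac{h_{t,l}/h_{0,l}}{h_{t,i'}/h_{0,i'}} .$$
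The vector $u$ lies in the group generated by the vectors $((A_y)_{ll}/(A_y)_{i'i'})_l$, one for each token $y$. This group has rank at most $s$. No nonempty subsum vanishes, because $B$ is minimal. The unit equation theorem leaves at most $E$ values of $u$, and $u_i$ determines the ratio. This proves the claim.

For an interval $I$ of times, let $G_I$ be the graph that joins two coordinates when they are linked at some time in $I$. Every component of $G_I$ cancels throughout $I$. Applying (F2) to the smallest component gives
$$|I|\ge H_j\quad\Longrightarrow\quad G_I\text{ has fewer than }j\text{ components}. \tag{5}$$
Call a time $t\in[1,T-H_3]$ *good* if $G_{[t,t+H_3]}$ is connected.

**Claim 2.** Any $H_2$ consecutive times in $[1,T-H_3]$ include a good time.

*Proof of claim.* Suppose $t$ is not good. By (5), each of $G_{[t,t+H_3-1]}$ and $G_{[t+1,t+H_3]}$ has at most two components. Both are spanning subgraphs of the disconnected graph $G_{[t,t+H_3]}$. So all three graphs have the same two components.

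Consecutive times that are not good therefore give the same bipartition. If there were $H_2$ of them, we would have a disconnected $G_I$ with $|I|\ge H_2$. This contradicts (5) and proves the claim.

Let $\nu$ be the number of good times. By Claim 2,
$$T+1\le H_2(\nu+1)+H_3\le H_2(\nu+2). \tag{6}$$

To bound $\nu$, take a good time $t$. Build a spanning tree by scanning the links at times $t,t+1,\dots$ and keeping each link that joins two components. Let $t+\tau_j$ be the time of the link that lowers the number of components from $j$ to $j-1$. Then $\tau_2\le H_3$ because $t$ is good, and $\tau_j\le H_j-1$ for $j\ge3$ by (5).

For each link of the tree, record:

- its endpoints $i,i'$;
- the ratio $h_{t+\tau_j,i}/h_{t+\tau_j,i'}$;
- the number of occurrences of each token in $x_{t+1}\cdots x_{t+\tau_j}$.

Since the matrices are diagonal, these data determine $h_{t,i}/h_{t,i'}$. The tree is spanning, so the whole record determines $h_t$ up to a scalar, and hence determines $t$. By Claim 1,
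$$\nu\le(n^2s2^nE)^n\,(2H_3)^s\prod_{j=3}^nH_j^s .$$
The logarithm of the first factor is $O(sn^7)$. Substituting into (6) and taking the supremum over runs proves (4). $\square$

### C. Dimension at most five

Lemma 4 gives only $\ln H(5)=O(s\ln s)$. To locate the thresholds exactly, we need a polynomial bound.

**Lemma 5.** $H(5)\le s^{O(1)}$.

*Proof.* Use the vectors $w_t$ of Appendix B, with $d\le5$. They lie in the hyperplane $Z=\{w:\sum_iw_i=0\}$. Let $D$ consist of the quotients $w_{t+1}/w_t$ and their inverses. By (F3), $|D|\le2s^2$. By (F2), a singleton never cancels, and a pair cancels at no more than $s$ consecutive times.

For an interval $I$, let $R_I$ be the span of $\{w_t:t\in I\}$. We call its dimension the *rank* of $I$.

A subspace $R\subseteq Z$ is *rigid* if $gR=R$, for $g\in(\mathbb C^*)^d$, forces $g$ to be constant. For example, $Z$ is rigid. If $R$ is rigid, then $R$ and $R/w$ determine $w\in(\mathbb C^*)^d$ up to a scalar.

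If $gR_I=R_I$ for a nonconstant $g$, then $R_I$ is the direct sum of its projections onto the level sets of $g$. Each level set therefore cancels throughout $I$. One of them has at most two elements, so
$$R_I\text{ not rigid}\quad\Longrightarrow\quad|I|\le s. \tag{7}$$

An *$\ell$-window* is an inclusion-minimal interval $[a,b]$ of rank $\ell$. Every interval of rank at least $\ell$ contains one, and distinct $\ell$-windows have distinct left endpoints.

For $\ell\ge2$, the *interior* $[a+1,b-1]$ of an $\ell$-window has rank $\ell-2$. Indeed, both $[a,b-1]$ and $[a+1,b]$ have rank $\ell-1$. If the interior also had rank $\ell-1$, its span would contain $w_a$ and $w_b$, which is impossible.

**Step 1: intervals of rank at most three have length $s^{O(1)}$.**

For rank one this is (F1). Let $I$ have rank $\ell\in\{2,3\}$, and assume the statement for smaller ranks. By (7), we may suppose that $R_I$ is rigid.

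Every $\ell$-window $[a,b]\subseteq I$ spans $R_I$, and its interior is empty or has rank one. So $R_I/w_a$ equals $\langle\mathbf 1,u\rangle$ or $\langle\mathbf 1,u,uv\rangle$ for some $u,v\in D$. By rigidity and (F1), $I$ contains $s^{O(1)}$ such windows. Every subinterval longer than the bound for smaller ranks contains one. Hence $|I|\le s^{O(1)}$.

This settles $d\le4$. From now on $d=5$, and *window* means $4$-window. By Step 1, it suffices to show that there are $s^{O(1)}$ windows. Call a window *rigid* if the two-dimensional span $R$ of its interior is rigid, and *split* otherwise.

**Step 2: there are $s^{O(1)}$ rigid windows.**

Let $[a,b]$ be rigid. Consider the first and the last step in its interior at which consecutive vectors are not proportional. These give $u,v\in D$ with
$$R/w_{a+1}=\langle\mathbf 1,u\rangle,\qquad R/w_{b-1}=\langle\mathbf 1,v\rangle .$$
The vector $g=w_{b-1}/w_{a+1}$ maps the second space onto the first. Both spaces are rigid, so $u$ and $v$ determine $g$ up to a scalar.

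The window spans $Z$, so
$$Z/w_{a+1}=\big\langle w_a/w_{a+1},\ \mathbf 1,\ u,\ g\,w_b/w_{b-1}\big\rangle .$$
This space has at most $|D|^4$ possibilities. Rigidity of $Z$ and (F1) complete the step.

**Step 3: split windows have $s^{O(1)}$ shapes.**

When a pair $S$ cancels at time $t$, we call the other three entries of $w_t$, up to scaling and order, the associated *shape*.

In a split window, $R$ projects nontrivially onto every level set of a nonconstant $g$ with $gR=R$. Since $\dim R=2$, there are exactly two level sets. Neither is a singleton. Thus
$$R=\langle e_i-e_j,\ \rho\rangle,$$
where $S=\{i,j\}$ is a pair, and $\rho$ has sum zero and support exactly the complement of $S$. The pair $S$ cancels throughout the interior, with the shape of $\rho$. We call this the shape of the window.

Call a shape *special* if it solves $\sum_l\rho_l=\sum_lu_l\rho_l=0$ on a set of three coordinates on which some $u\in D$ is nonconstant. There are at most $10|D|$ special shapes. Taking $u=w_t/w_{t+1}$ gives the following observation.

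> $(*)$ If a pair cancels at times $t$ and $t+1$, then its shape at $t+1$ is special or equals its shape at $t$.

Order the windows by their left endpoints. No window contains another, so the right endpoints increase too. Let $[a,b]$ and $[a',b']$ be consecutive windows, both split, with data $(R,S,\rho)$ and $(R',S',\rho')$.

The interval $J=[a+1,b'-1]$ contains both interiors and contains no window. Hence
$$\dim(R+R')\le\dim R_J\le3 .$$
Up to relabeling the coordinates, there are three cases.

- **$S=S'$.** If $R=R'$, the shapes agree. Otherwise $R_J=R+R'$, so $S$ cancels throughout $J$. By $(*)$, the shape of $\rho'$ is special or equals that of $\rho$.
- **$S=\{1,2\}$ and $S'=\{1,3\}$.** The map $w\mapsto(w_1+w_2+w_3,w_4,w_5)$ has a two-dimensional kernel contained in $R+R'$. So the images $(\rho_3,\rho_4,\rho_5)$ and $(\rho'_2,\rho'_4,\rho'_5)$ are proportional, and the shapes agree.
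- **$S=\{1,2\}$ and $S'=\{4,5\}$.** The map $w\mapsto(w_1+w_2,w_3,w_4+w_5)$ also has a two-dimensional kernel contained in $R+R'$. The images $(0,\rho_3,-\rho_3)$ and $(-\rho'_3,\rho'_3,0)$ are independent. This gives $\dim(R+R')=4$, so the case cannot occur.

Thus a split window can introduce a new nonspecial shape only if it is the first window or directly follows a rigid window. Let $\mathcal S$ consist of the special shapes and the shapes of all split windows. By Step 2, $|\mathcal S|\le s^{O(1)}$.

**Step 4: there are $s^{O(1)}$ split windows.**

Call $t<T$ an *exit* if some pair $\{i,j\}$ cancels at $t$ with shape in $\mathcal S$, but does not cancel at $t+1$. At an exit,
$$w_t=\alpha(e_i-e_j)+\beta\rho,\qquad\beta\ne0,$$
where $\rho$ belongs to a fixed list of $s^{O(1)}$ vectors. With $u=w_{t+1}/w_t\in D$, the condition $w_{t+1}\in Z$ reads
$$\alpha(u_i-u_j)+\beta\sum_lu_l\rho_l=0 .$$
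We have $u_i\ne u_j$, because the pair stops cancelling. So $i,j,\rho$ and $u$ determine $\alpha/\beta$. By (F1), there are $s^{O(1)}$ exits.

Finally, let $[a,b]$ be a split window with $a<T-s$. Its pair cancels at $a+1$ but cannot cancel throughout $[a+1,a+s+1]$. By $(*)$, its shape stays in $\mathcal S$ for as long as it cancels. So there is an exit in $[a+1,a+s]$. Each exit accounts for at most $s$ values of $a$, which proves the step and the lemma. $\square$

### D. The worst-case horizon

#### Proof of Theorem 2

Put $f(n)=\ln H(n)$ and $\alpha=7+\log_3s$. We show by induction that $f(n)\le2Ksn^\alpha$. This holds for $n\le2$.

For $j\ge3$ we have $sj^{-\alpha}\le j^{-7}$, so
$$2^{-\alpha}+2s\sum_{j\ge3}j^{-\alpha}\le2^{-7}+2\sum_{j\ge3}j^{-7}<\tfrac12 .$$
Hence (4) gives $f(n)\le Ksn^\alpha+Ksn^7\le2Ksn^\alpha$. Since $n^\alpha=n^7s^{\log_3n}$, this is the first bound.

For the second bound, Lemma 5 gives $f(n)=O(\ln s)$ when $n\le5$. Let $n\ge6$, so that $2\cdot3^k\le n<2\cdot3^{k+1}$ with $k\ge1$. For $j\ge3$ we have $\lfloor n/j\rfloor<2\cdot3^k$. By induction on $n$,
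$$f(\lfloor n/j\rfloor)=O_n(s^{k-1}\ln s)\quad(j\ge3),\qquad f(\lfloor n/2\rfloor)=O_n(s^k\ln s).$$
Now (4) gives $f(n)=O_n(s^k\ln s)$. $\square$

#### Proof of Theorem 3

Part (a) is Lemma 5.

For (b), the upper bound is Theorem 2. For the lower bound, apply Theorem 1 in dimension $n'=2\cdot3^k\le n$ with
$$r=\left\lfloor\frac{s/k-7n'}{12}\right\rfloor .$$
For large $s$ we have $r=\Omega_n(s)$, and $\ln H_{\rm root}(n,s)\ge r^k\ln2$.

For (c), Theorem 2 and $s\ge n$ give
$$\ln\ln H(n,s)\le(\log_3n+8)\ln s+O(1).$$
For the lower bound, let $k$ be the largest integer with $28k3^k\le n$. Put $n'=2\cdot3^k$ and $r=\lfloor s/(24k)\rfloor$. Then $n'\le n$, $7kn'\le s/2$ and $12kr\le s/2$, so Theorem 1 uses at most $s$ tokens. Therefore
$$\ln\ln H_{\rm root}(n,s)\ge k\ln r+\ln\ln2 .$$
As $n\to\infty$, we have $k=(1-o(1))\log_3n$. Since $k\le\log_3s$, we also have $\ln r=(1-o(1))\ln s$, uniformly in $s\ge n$. The lower and upper bounds agree to first order. $\square$
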